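# Zero Eigenvalues and the Mean Square Error of GCV and Robust GCV for Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization with n observations when the discretized problem has a fixed number d of zero eigenvalues. The parameter is the global minimizer of the generalized cross-validation (GCV), robust GCV (RGCV) or strong robust GCV (R₁GCV) function. Zero eigenvalues are known to exclude the choice λ = 0. We show that they can nevertheless destroy mean square convergence. The errors are Gaussian, with covariance eigenvalues bounded away from 0 and ∞, and the problem satisfies a trace condition and a Picard condition. For GCV and RGCV, the mean square error of the solution diverges if d = 1 or 2. For R₁GCV, the solution always converges in probability; its mean square error diverges if d = 1 and tends to 0 if d ≥ 2, whatever the degree of ill-posedness. Suppose further that the positive eigenvalues decay like $i^{-r}$ and that a noise condition holds, which is automatic for white noise and for R₁GCV. We then find the asymptotic probability of extreme undersmoothing, with its constant, and show that GCV and RGCV converge in mean square exactly when d = 0 or d > 2r.

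**Subject Classifications:** 65J20, 65J22, 45Q05, 62G08

## 1 Introduction

Let $f_0$ be an unknown element of a Hilbert space $W$, observed through $y_i=L_if_0+\varepsilon_i$, $i=1,\dots,n$, where the $L_i$ are bounded linear functionals. The main example is a sampled first kind equation, $L_if=Kf(x_i)$. The regularized solution $f_\lambda$ minimizes

$$n^{-1}\sum_{i=1}^n(L_if-y_i)^2+\lambda\|Pf\|_W^2, \tag{1.1}$$

where $P$ is an orthogonal projection whose kernel has finite dimension $m\ge0$.

Write $\mathbf Lf=(L_1f,\dots,L_nf)^T$ and define $A(\lambda)$ by $A\mathbf y=\mathbf Lf_\lambda$. The GCV function [14] is $V(\lambda)=n\|(I-A)\mathbf y\|^2/[\operatorname{tr}(I-A)]^2$. After division by the robustness parameter $\gamma\in(0,1)$, the robust criteria take the form

$$U(\lambda)=(1+\kappa\mu(\lambda))V(\lambda),\qquad \kappa=(1-\gamma)/\gamma. \tag{1.2}$$

RGCV [12, 8] uses $\mu=\mu_2=n^{-1}\operatorname{tr}A^2$, and R₁GCV [9] uses $\mu=\mu_{12}=-n^{-1}\,d(\operatorname{tr}A)/d\lambda$. We regard GCV as RGCV with $\gamma=1$. Throughout, $\gamma$ is fixed, $U$ is extended to $[0,\infty]$ by continuity, and $\hat\lambda$ is any measurable global minimizer of $U$.

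The spectral decomposition of the problem has $d=n-\dim\mathbf L(W)$ zero eigenvalues. One arises from each repetition of a design point, and from each observation at which $Kf$ vanishes for every $f$. Lukas [10] proved that if $d\ge1$, all three criteria almost surely have a negative derivative at 0, so $\hat\lambda>0$. His test problem has $d=2$. Yet with white noise, the mean inefficiencies of GCV and RGCV in the solution seminorm are about $10^7$ and $10^6$, while the medians are below 1.2. The mean for R₁GCV is 1.12. This raises the question of whether zero eigenvalues help or harm these methods, and of how many each method needs.

Earlier analyses do not settle this. The asymptotic results in [8, 9, 10] concern minimizers of expected criteria; see [11] for the Sobolev error of RGCV. Li's optimality theorem [6] holds in probability and so does not see rare failures. Jahn and Kirilin [4] bound the solution error of GCV with high probability, for spectral cut-off with at most $n/2$ components. Wahba and Wang [15] give an exponentially small bound on the probability that $V$ has a minimum at 0 in spline smoothing. Outliers of related criteria are studied in [2, 7]. The closest observation we know is in [3, §4.4.3]: in ridge regression, centering creates a zero eigenvalue, and centering the response as well forces $V(0)=0$.

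The mechanism studied here is a random version of that observation. If $d\ge1$, then $V(0)=nX/d^2$, where $X$ is a sum of only $d$ squared noise components. This value competes with the regular minimum of $V$ whenever $X$ is of order $1/n$, which has probability of order $n^{-d/2}$. The global minimizer can then be positive but so small that the solution is essentially unregularized.

Section 2 gives the spectral representation and our standing assumptions: Gaussian errors with bounded and boundedly invertible covariance, fixed $d$, and trace and Picard conditions. In Section 3 we assume no rate of decay for the eigenvalues. Theorem 3.1 shows that the mean square errors of GCV and RGCV diverge if $d=1$ or 2. Theorem 3.2 shows that the mean square error of R₁GCV diverges if $d=1$, and finds its order. The same theorem shows that it tends to 0 if $d\ge2$, and also if $d=0$ and the smallest eigenvalue is not isolated. We know of no earlier mean square convergence theorem for the solution selected by R₁GCV.

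In Section 4 the positive eigenvalues decay like $i^{-r}$ and a condition is placed on the noise color. Theorem 4.1 gives the asymptotic probability of extreme undersmoothing and its contribution to the risk. This yields the threshold $d=2r$ for GCV and RGCV. Section 5 applies the results to numerical differentiation.

## 2 Representation of the criteria and the error

Assume that $\mathbf L$ is injective on $\ker P$. Put $N=n-m$, and let $B$ be an $N\times n$ matrix whose rows form an orthonormal basis of $\mathbf L(\ker P)^\perp$. The restriction of $n^{-1/2}B\mathbf L$ to $P(W)$ has squared singular values

$$\bar\lambda_1\ge\dots\ge\bar\lambda_{\bar n}>0=\bar\lambda_{\bar n+1}=\dots=\bar\lambda_N,\qquad \bar n=N-d.$$

Let $v_1,\dots,v_{\bar n}$ be its right singular vectors. Put $\theta_i=(f_0,v_i)_W$ for $i\le\bar n$ and $\theta_i=0$ otherwise. In the basis of left singular vectors, $B\mathbf y$ has coordinates

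$$u_i=(n\bar\lambda_i)^{1/2}\theta_i+z_i,\qquad i=1,\dots,N,$$

where the $z_i$ are the coordinates of $B\boldsymbol\varepsilon$. Write $\mathbf z_0=(z_{\bar n+1},\dots,z_N)$ and $X=\|\mathbf z_0\|^2$. Sums over $i$ run from 1 to $\bar n$ unless stated otherwise.

Let $s_i=\lambda/(\bar\lambda_i+\lambda)$, with $s_i=1$ for $i>\bar n$, and let $h_i=1-s_i$. Define

$$D=\sum s_i,\quad H=\sum h_i,\quad Q=\sum s_i^2u_i^2,\quad T=\sum\frac{\bar\lambda_i}{(\bar\lambda_i+\lambda)^2},\quad \Xi=\sum\frac{\bar\lambda_iz_i^2}{(\bar\lambda_i+\lambda)^2}.$$

The functions $H$, $T$ and $\Xi$ decrease with $\lambda$. As in [10, §2],

$$V=\frac{n(X+Q)}{(d+D)^2},\qquad \mu_2=\frac{m+\sum h_i^2}{n},\qquad \mu_{12}=\frac Tn. \tag{2.1}$$

Also $Pf_\lambda=\sum(n\bar\lambda_i)^{-1/2}h_iu_iv_i$. Following [10, (5.1)], we measure the error by

$$R_1(\lambda)=\sum\big((Pf_\lambda,v_i)_W-\theta_i\big)^2.$$

This differs from $\|Pf_\lambda-Pf_0\|_W^2$ by a discretization error that depends on neither $\lambda$ nor the noise. With $b^2=\sum s_i^2\bar\lambda_i\theta_i^2$ and $b_1^2=\sum s_i^2\theta_i^2$, the triangle inequality gives

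$$\big|R_1^{1/2}-(\Xi/n)^{1/2}\big|\le b_1\le\|Pf_0\|_W. \tag{2.2}$$

The following assumptions are in force throughout. The numbers $m$ and $d$ do not depend on $n$. We write $a_n\lesssim b_n$ for $a_n=O(b_n)$ and $a_n\approx b_n$ for a two-sided bound. All estimates are for large $n$.

**Assumption 2.1** The error vector is $N(0,C)$, where $c_-I\le C\le c_+I$ for constants $c_\pm>0$.

**Assumption 2.2**
(a) $\sum\bar\lambda_i=O(1)$ and $\sum_{i>n/2}\bar\lambda_i\to0$.
(b) $\sum_{\bar\lambda_i\le\eta_n}\theta_i^2\to0$ whenever $\eta_n\to0$.

Assumption 2.1 includes white noise and every stationary Gaussian AR(1) process. It does not include the power law covariance model of [10, §4] with $t\neq0$. Assumption 2.2 holds in the usual setting.

**Lemma 2.1** *Suppose that $L_if=Kf(x_i)$, where $Kf(x)=(f,\eta_x)_W$ and $x\mapsto\eta_x$ is continuous on $[0,1]$. Suppose that the empirical distributions of the $x_i$ converge weakly to $G$ and that $K:W\to L^2(G)$ is injective. Then Assumption 2.2 holds for every $f_0\in W$, and the discretization error tends to 0.*

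**Proof.** The map $x\mapsto\eta_x\otimes\eta_x$ is continuous in trace norm. Hence $S_n=n^{-1}\sum_{i=1}^n\eta_{x_i}\otimes\eta_{x_i}$ converges to $K^*K$ in that norm.

The pairs $(\bar\lambda_i,v_i)$ are the nonzero eigenpairs of the operator on $P(W)$ with quadratic form $\min_{h\in\ker P}(S_n(f+h),f+h)_W$. This operator is the Schur complement of the $\ker P$ block of $S_n$. The corresponding block of $K^*K$ is invertible, so the Schur complements converge in trace norm. Their limit is injective because $K$ is.

The eigenvalues therefore converge in $\ell^1$, which gives (a). The spectral measures of $Pf_0$ converge weakly to a measure with no mass at 0, so their mass on $[0,\eta_n]$ tends to 0. This gives (b) and the last assertion. □

We record three consequences of Assumption 2.2. First, the Cauchy–Schwarz inequality over $n/2<i\le\bar n$ gives

$$T_0:=T(0)=\sum\bar\lambda_i^{-1},\qquad T_0/n^2\to\infty. \tag{2.3}$$

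Second, $b^2=\lambda\sum s_ih_i\theta_i^2$. Splitting this sum at $\bar\lambda_i=\lambda^{1/2}$ shows that $b^2(\lambda_n)=o(\lambda_n)$ whenever $\lambda_n\to0$. Third, $b^2$ is bounded, and for every $\eta>0$,

$$b_1^2\le\eta^{-1}b^2+\sum_{\bar\lambda_i\le\eta}\theta_i^2. \tag{2.4}$$

Thus $b_1^2\to0$ along any sequence of parameters for which $b^2\to0$.

Put $\sigma_i^2=Ez_i^2$, $\bar\sigma^2=\bar n^{-1}\sum\sigma_i^2$, $\hat\sigma^2=\bar n^{-1}\sum z_i^2$ and $\ell=\log^2n$. The next lemma obtains uniformity in $\lambda$ from the ordering of the weights, a standard idea for ordered smoothers [5].

**Lemma 2.2** *There is an event $\mathcal G$, with $\Pr(\mathcal G^c)=O(n^{-a})$ for every $a$, on which $\max_{i\le N}z_i^2=O(\ell)$, $\hat\sigma^2=\bar\sigma^2+O(\ell n^{-1/2})$, and the following hold. For every monotone sequence $\alpha_i\ge0$,*

$$\Big|\sum\alpha_i(z_i^2-\sigma_i^2)\Big|\le\ell\Big(\max_i\alpha_i\sum\alpha_i\Big)^{1/2}. \tag{2.5}$$

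*For every $\lambda$,*

$$\Big|Q-\sum s_i^2z_i^2-nb^2\Big|\le2\ell n^{1/2}s_{\bar n}b\le nb^2+\ell^2s_{\bar n}^2. \tag{2.6}$$

*Uniformly over all $\lambda$ with $H\le n/2$,*

$$V=\hat\sigma^2+b^2+O\big(\ell n^{-1/2}b+(H+\ell^2)/n\big). \tag{2.7}$$

**Proof.** Let $\mathcal G$ be the event that, for every interval $I\subseteq\{1,\dots,N\}$,

$$\Big|\sum_I(z_i^2-\sigma_i^2)\Big|\le\ell|I|^{1/2},\qquad \Big|\sum_I\bar\lambda_i^{1/2}\theta_iz_i\Big|\le\ell\Big(\sum_I\bar\lambda_i\theta_i^2\Big)^{1/2}.$$

The Hanson–Wright inequality [13] states that, for a standard Gaussian vector $\xi$ and a symmetric matrix $F$,

$$\Pr(|\xi^TF\xi-\operatorname{tr}F|>t)\le2\exp\big(-c\min\{t^2/\operatorname{tr}F^2,\ t/\|F\|\}\big).$$

Together with the Gaussian tail bound, it gives $\Pr(\mathcal G^c)\lesssim n^2e^{-c'\ell}$. The first two assertions follow by taking $I$ to be a single index or $\{1,\dots,\bar n\}$.

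For monotone $\alpha_i$, the sets $\{i:\alpha_i>t\}$ are intervals. Integrating the first defining inequality over $0<t<\max\alpha_i$ and applying Cauchy–Schwarz gives (2.5). The same argument applied to the second, with $\alpha_i=s_i^2$, gives (2.6).

By (2.5), $\sum(1-s_i^2)z_i^2=O(H+\ell^2)$. Since $X=O(\ell)$ and $d+D=n-m-H$, (2.7) follows from (2.1) and (2.6). □

## 3 Extreme undersmoothing behavior

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Any $j$ coordinates of $\mathbf u$, conditionally on any of the others, form a Gaussian vector with covariance at least $c_-I$. Their conditional density is therefore at most $(2\pi c_-)^{-j/2}$.

By Anderson's inequality [1], translating a centered ball cannot increase its standard Gaussian measure. Hence the sum $Z$ of the squares of these coordinates is stochastically larger than $c_-\chi_j^2$. Since $E(\chi_j^2)^{-p}=2^{-p}\Gamma(j/2-p)/\Gamma(j/2)$,

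$$\|1/Z\|_p\lesssim1/j\qquad\text{for } j\ge3 \text{ and fixed } p\in[1,3/2). \tag{3.1}$$

The following lemma shows that only the last few coordinates can make $V$ unusually small.

**Lemma 3.1** *Let $M=\bar n$ or $M=N$, and write $s_{(j)}=s_{M+1-j}$ and $u_{(j)}=u_{M+1-j}$. There is a random variable $Y_M$ such that, for all $\lambda$,*

$$\frac{(\sum_{i\le M}s_i)^2}{\sum_{i\le M}s_i^2u_i^2}\le\frac{64\,s_{(1)}^2}{\sum_{j\le3}s_{(j)}^2u_{(j)}^2}+Y_M, \tag{3.2}$$

*and $\|Y_M\|_p\lesssim n$ for $1\le p<3/2$. For $M=\bar n$, the moment bound also holds conditionally on $\mathbf z_0$, uniformly. Indeterminate ratios at $\lambda=0$ are interpreted as limits.*

**Proof.** For $k\ge2$ with $2^{k+1}<M$, put $t_k=s_{(2^{k+1})}$ and $Z_k=\sum_{2^k<j\le2^{k+1}}u_{(j)}^2$. The $s_{(j)}$ decrease with $j$, so

$$\sum_{i\le M}s_i\le8s_{(1)}+\sum_k2^{k+1}t_k,\qquad \sum_{i\le M}s_i^2u_i^2\ge\sum_{j\le3}s_{(j)}^2u_{(j)}^2+\sum_kt_k^2Z_k.$$

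Cauchy–Schwarz gives (3.2) with $Y_M=\sum_k4^{k+1}/Z_k$. By (3.1), $\|Y_M\|_p\lesssim\sum_k2^k\lesssim n$. □

### 3.1 A lower bound for the three criteria

Put $w=1+\kappa\mu(0)$. For GCV and RGCV, $w=1/\gamma+O(1/n)$. For R₁GCV, $w=1+\kappa T_0/n$.

**Theorem 3.1** *Suppose that Assumptions 2.1 and 2.2 hold and $d\ge1$. For each of the three criteria, there is $c>0$ such that*

$$\Pr(\hat\lambda<\bar\lambda_{\bar n})\ge c(nw)^{-d/2},\qquad ER_1(\hat\lambda)\ge c\,\frac{T_0}{n}(nw)^{-d/2}-\|Pf_0\|_W^2.$$

*In particular, $ER_1(\hat\lambda)\to\infty$ for GCV and RGCV if $d=1$ or $2$, and for R₁GCV if $d=1$.*

**Proof.** Condition on $\mathbf z_0$. For $\lambda\ge\bar\lambda_{\bar n}$ we have $D\ge1/2$, so Lemma 3.1 with $M=\bar n$ gives

$$U(\lambda)\ge\frac{nQ}{(2d+1)^2D^2}\ge\frac{n}{(2d+1)^2(64/u_{\bar n}^2+Y_{\bar n})}.$$

Thus there is a constant $c_1>0$ such that, with conditional probability at least $3/4$, $U\ge c_1$ on $[\bar\lambda_{\bar n},\infty]$.

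The density bound gives $\Pr(u_i^2<\delta\mid\mathbf z_0)\lesssim\delta^{1/2}$. Apply Markov's inequality to $\sum\bar\lambda_i^{-1}\mathbf 1\{u_i^2<\delta\}$. For a small fixed $\delta$, it follows that $\sum u_i^2/\bar\lambda_i\ge\delta T_0/2$ with conditional probability at least $3/4$.

Now $U(0)=nwX/d^2$. The event $U(0)<c_1$ depends only on $\mathbf z_0$ and has probability $\gtrsim(nw)^{-d/2}$. The intersection of the three events has at least half this probability. On the intersection, $\hat\lambda<\bar\lambda_{\bar n}$, so all $h_i(\hat\lambda)\ge1/2$ and $\|Pf_{\hat\lambda}\|_W^2\ge\delta T_0/(8n)$. Since $R_1\ge\frac12\|Pf_\lambda\|_W^2-\|Pf_0\|_W^2$, both bounds follow. The last statement follows from (2.3). □

### 3.2 Strong robust GCV

The R₁GCV criterion controls $T(\hat\lambda)$, whereas the error involves $\Xi(\hat\lambda)$. The next lemma connects them. For $t>0$, let $\Xi_t$ be the value of $\Xi$ at the least $\lambda$ with $T(\lambda)\le t$. Monotonicity and Minkowski's inequality give

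$$\Xi(\lambda)\le\Xi_t\ \text{ whenever }T(\lambda)\le t,\qquad \|\Xi_t\|_p\lesssim t\ \text{ for each fixed } p<\infty. \tag{3.3}$$

**Lemma 3.2** *For fixed $p>1$ and any event $\mathcal E$, we have $E[\Xi(\hat\lambda)\mathbf 1_{\mathcal E}]\lesssim\|T(\hat\lambda)\mathbf 1_{\mathcal E}\|_p$.*

**Proof.** Let $a=\|T(\hat\lambda)\mathbf 1_{\mathcal E}\|_p$, which we may assume positive. Fix $\rho\in(1,p)$, with conjugate exponent $\rho'$. By (3.3) and the inequalities of Hölder and Markov,

$$E[\Xi(\hat\lambda)\mathbf 1_{\mathcal E}]\le E\Xi_a+\sum_{k\ge0}\|\Xi_{2^{k+1}a}\|_{\rho'}\Pr\big(T(\hat\lambda)\mathbf 1_{\mathcal E}>2^ka\big)^{1/\rho}\lesssim a\sum_{k\ge0}2^{k-kp/\rho}\lesssim a.\quad\square$$

**Theorem 3.2** *Suppose that Assumptions 2.1 and 2.2 hold, and let $\hat\lambda$ be the R₁GCV estimate.*

*(a) For every $d$, $R_1(\hat\lambda)\to0$ in probability.*

*(b) If $d\ge2$, then $ER_1(\hat\lambda)\to0$. The same is true if $d=0$ and $\bar\lambda_{N-2}^{13}\lesssim\bar\lambda_N^{12}$.*

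*(c) If $d=1$, then $ER_1(\hat\lambda)\approx T_0^{1/2}/n\to\infty$.*

The condition for $d=0$ is satisfied when $\bar\lambda_i\approx i^{-r}$, and when $\bar\lambda_i\approx\exp(-ci^a)$ for any $c,a>0$.

**Proof.** We use Lemma 3.1 with $M=N$ and write $Y=Y_N$. Let $\beta=U(\infty)/\kappa=n\|\mathbf u\|^2/(\kappa N^2)$. Every moment of $\beta$ is bounded in $n$. Since $U\ge\kappa TV/n$ and $U(\hat\lambda)\le U(\infty)$,

$$T(\hat\lambda)\le\beta\left(\frac{64\,s_{(1)}^2}{\sum_{j\le3}s_{(j)}^2u_{(j)}^2}+Y\right), \tag{3.4}$$

where the weights are evaluated at $\hat\lambda$.

*Proof of (a).* By (3.4), $T(\hat\lambda)\le\beta(64/u_{(1)}^2+Y)=O_P(n)$. Cauchy–Schwarz gives $H^2\le T\sum\bar\lambda_i$, so $H(\hat\lambda)=O_P(n^{1/2})$. Hence (2.7) yields

$$U(\hat\lambda)\ge\hat\sigma^2+b^2(\hat\lambda)+\kappa\hat\sigma^2T(\hat\lambda)/n-O_P(\ell n^{-1/2}).$$

At $\lambda=n^{-1/4}$ we have $T=O(n^{1/2})$, $H=O(n^{1/4})$ and $b^2=O(n^{-1/4})$, so $U=\hat\sigma^2+O_P(n^{-1/4})$ there. Comparing the two values gives

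$$b^2(\hat\lambda)+T(\hat\lambda)/n=O_P(n^{-1/4}). \tag{3.5}$$

On $\mathcal G$ we have $\Xi\lesssim\ell T$. Part (a) now follows from (2.2) and (2.4). Since $b_1$ is bounded, we also have $Eb_1^2(\hat\lambda)\to0$.

*Proof of (b) and (c).* It remains to estimate $E\Xi(\hat\lambda)$. Put $Z=u_{(1)}^2+u_{(2)}^2+u_{(3)}^2$ and

$$\mathcal E=\{T(\hat\lambda)\le\beta(256/Z+2Y+128)\}.$$

By (3.1) with $p=5/4$, Lemma 3.1 and Hölder's inequality, $n^{-1}T(\hat\lambda)\mathbf 1_{\mathcal E}$ is bounded in $L^{6/5}$. It tends to 0 in probability by (3.5), and hence in $L^{7/6}$. Lemma 3.2 gives $E[\Xi(\hat\lambda)\mathbf 1_{\mathcal E}]=o(n)$.

Let $\nu=\bar\lambda_{N-2}$. If $\hat\lambda\ge\nu$, then $s_{(3)}\ge1/2$, and (3.4) shows that $\mathcal E$ occurs. This settles the case $d\ge3$, in which $\nu=0$. In the other cases, on $\mathcal E^c$ we have $T(\hat\lambda)>2\beta Y$, and therefore

$$\hat\lambda<\nu,\qquad 128\beta<T(\hat\lambda)\le\frac{128\beta\,s_{(1)}^2}{\sum_{j\le3}s_{(j)}^2u_{(j)}^2}. \tag{3.6}$$

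Suppose that $d=0$. Then $s_{(1)}/s_{(3)}\le\nu/\bar\lambda_N$, and $\hat\lambda<\nu$ implies $T(\hat\lambda)\ge1/(4\nu)$. Writing $T=T^{6/5}T^{-1/5}$, we obtain on $\mathcal E^c$

$$T(\hat\lambda)\le(128\beta/Z)^{6/5}\big(4\nu^{13}/\bar\lambda_N^{12}\big)^{1/5}\lesssim(\beta/Z)^{6/5}.$$

The right side is bounded in $L^{6/5}$, because $(6/5)^2<3/2$. Lemma 3.2 gives $E[\Xi(\hat\lambda)\mathbf 1_{\mathcal E^c}]=O(1)$.

Suppose that $d=1$ or 2. On $\mathcal E^c$, (3.6) gives $T(\hat\lambda)\le128\beta/X$ and $X<1$. Hence

$$\beta\le\beta_+:=n\Big(1+\sum u_i^2\Big)\Big/(\kappa N^2).$$

Let $\tau_k=2^{-k}T_0$ and $\mathcal E_k=\mathcal E^c\cap\{\tau_{k+1}<T(\hat\lambda)\le\tau_k\}$ for $k\ge0$. These events partition $\mathcal E^c$. On $\mathcal E_k$ we have $\Xi(\hat\lambda)\le\Xi_{\tau_k}$ and $X\le256\beta_+/\tau_k$.

Both $\Xi_{\tau_k}$ and $\beta_+$ are functions of $z_1,\dots,z_{\bar n}$. Conditioning on these variables and using the density bound for $\mathbf z_0$, we find

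$$E[\Xi(\hat\lambda)\mathbf 1_{\mathcal E_k}]\lesssim E\big[\Xi_{\tau_k}(\beta_+/\tau_k)^{d/2}\big]\lesssim\tau_k^{1-d/2}. \tag{3.7}$$

If $d=2$, then $\nu=\bar\lambda_{\bar n}$, and $\hat\lambda<\nu$ implies $T(\hat\lambda)>T_0/4$. Only $k=0$ and $k=1$ occur, so the total contribution is $O(1)$. This completes (b).

If $d=1$, summing (3.7) gives $ER_1(\hat\lambda)\lesssim T_0^{1/2}/n+o(1)$. The matching lower bound follows from Theorem 3.1 and (2.3). □

Some restriction is needed when $d=0$, since a very small isolated eigenvalue behaves like a zero one. To see this, start from a problem with $d=1$ and replace $\bar\lambda_N=0$ by $\zeta>0$, keeping $\theta_N=0$. For fixed $n$, the new value of $U(\zeta^{1/3})$ converges to the old value of $U(0)$ as $\zeta\to0$. The other steps in the proof of Theorem 3.1 are unchanged. The risk therefore diverges if $\zeta=\zeta_n$ tends to 0 fast enough.

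## 4 Asymptotic analysis

We now determine the probability in Theorem 3.1 asymptotically and find when GCV and RGCV converge.

**Assumption 4.1** For some $r>1$, $\bar\lambda_i\approx i^{-r}$ uniformly in $1\le i\le\bar n$.

Put $k(\lambda)=\min\{n,\lambda^{-1/r}\}$. Splitting the sums at $i=k(\lambda)$ gives

$$H\approx\sum h_i^2\approx k(\lambda),\qquad T\approx k(\lambda)^{r+1},\qquad 0\le\lambda\le1. \tag{4.1}$$

Since $s_i/s_{\bar n}\ge\bar\lambda_{\bar n}/\bar\lambda_i$, we have $s_i\approx s_{\bar n}$ for $\bar n/2\le i\le\bar n$. Hence, for all $\lambda>0$,

$$D\approx ns_{\bar n},\qquad \sum s_i^2\approx ns_{\bar n}^2. \tag{4.2}$$

### 4.1 A condition on the noise

Red noise can make GCV undersmooth even when $d=0$ [10]. To separate that effect from the present one, define

$$\Phi(\lambda)=(1+\kappa\mu(\lambda))\frac{n\sum s_i^2\sigma_i^2}{\bar\sigma^2D^2}.$$

This is the normalized expected criterion for pure noise, with the null coordinates omitted. Put $\psi=H/n$ for GCV and RGCV, and $\psi=T/n$ for R₁GCV. In both cases $\psi$ is decreasing, and $\psi\gtrsim H/n$ and $\psi\gtrsim\mu$ on $[0,1]$.

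**Assumption 4.2** There are constants $c_0>0$ and $\lambda^\sharp\in(0,1]$ such that, for large $n$, $\Phi\ge1+c_0\psi$ on $(0,\lambda^\sharp]$.

**Lemma 4.1** *Under Assumptions 2.1 and 4.1, Assumption 4.2 holds in each of the following cases:*

*(a) for R₁GCV, with any $\gamma\in(0,1)$;*

*(b) for RGCV, with all sufficiently small $\gamma$;*

*(c) for GCV and RGCV, with any $\gamma$, if $\sigma_1^2\le\dots\le\sigma_{\bar n}^2$, and in particular for white noise.*

**Proof.** Let $\Phi_0=\Phi/(1+\kappa\mu)$. From $D^2\le\bar n\sum s_i^2$ we get $\Phi_0\ge c_-/c_+$. From $s_i^2\ge1-2h_i$ and $D\le\bar n$ we get $\Phi_0\ge1-c_1H/n$, with $c_1$ independent of $\gamma$. Therefore

$$\Phi\ge1-c_1H/n+\kappa(c_-/c_+)\mu.$$

By (4.1), $\mu_{12}\approx k(\lambda)^rH/n$ and $\mu_2\approx H/n$. Taking $\lambda^\sharp$ small proves (a), and taking $\kappa$ large proves (b).

In case (c), Chebyshev's sum inequality gives $\sum s_i^2\sigma_i^2\ge\bar\sigma^2\sum s_i^2$. Hence

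$$\Phi\ge\frac{\bar n\sum s_i^2}{D^2}=1+\frac{\sum_{i<j}(s_j-s_i)^2}{D^2}.$$

For $i\le\delta k(\lambda)$ and $j\ge\bar n/2$, we have $s_i/s_j\le(\bar\lambda_j+\lambda)/\bar\lambda_i\lesssim\delta^r$. Fix $\delta<1/4$ so that this ratio is at most $1/2$, and choose $\lambda^\sharp$ so that $\delta k(\lambda)\ge1$. There are then $\approx nk(\lambda)$ such pairs, each contributing $\gtrsim s_{\bar n}^2$. Now (4.1) and (4.2) prove (c). □

### 4.2 Probability and risk of extreme undersmoothing

Let $C_0$ be the covariance matrix of $\mathbf z_0$, and put

$$q=\frac{n\sum\sigma_i^2\bar\lambda_i^{-2}}{\bar\sigma^2T_0^2}\approx1,\qquad v=n^{-1}\sum\sigma_i^2\bar\lambda_i^{-1}\approx n^r.$$

Thus $v=ER_1(0)$ is the risk without regularization. Letting $\lambda\to0$ in Assumption 4.2 shows that $wq\ge1+c_2$ for some constant $c_2>0$. In particular, $w-1/q\approx w$.

**Theorem 4.1** *Suppose that Assumptions 2.1, 2.2, 4.1 and 4.2 hold, and let $\pi_n=\Pr(\hat\lambda<\bar\lambda_{\bar n})$. If $d=0$, then $\pi_n=O(n^{-a})$ for every $a$. If $d\ge1$, then*

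$$\pi_n\sim\frac{1}{\Gamma(1+d/2)\sqrt{\det C_0}}\left(\frac{d^2\bar\sigma^2}{2n(w-1/q)}\right)^{d/2}. \tag{4.3}$$

*In both cases,*

$$ER_1(\hat\lambda)=(1+o(1))\,\pi_nv+o(1). \tag{4.4}$$

**Proof.** In Steps 1–4 we work on $\mathcal G$, and all estimates are uniform on that event.

*Step 1: a comparison value.* Put $\lambda_*=n^{-r/(r+1)}$. Since $b^2(\lambda_n)=o(\lambda_n)$ whenever $\lambda_n\to0$, a diagonal argument gives $a_n\to\infty$ with $a_n\le\log n$ and $b^2(a_n^2\lambda_*)=o(\lambda_*/a_n)$. Define

$$\Lambda=n^{-1/2}\bar\lambda_{\bar n},\qquad \lambda_1=a_n\lambda_*,\qquad \lambda_2=a_n^2\lambda_*.$$

By (4.1),

$$H(\lambda_1)/n\approx a_n^{-1/r}\lambda_*,\qquad T(\lambda_1)/n\to0,\qquad \psi(\lambda_2)=o(\psi(\lambda_1)).$$

Hence (2.7) gives

$$U(\lambda_2)=\hat\sigma^2+O\big(\psi(\lambda_2)+b^2(\lambda_2)+\ell^2/n\big)=\hat\sigma^2+o(\psi(\lambda_1)). \tag{4.5}$$

*Step 2: there is no minimizer in $[\Lambda,\lambda_1]$.* Put $\rho=\hat\sigma^2/\bar\sigma^2=1+O(\ell n^{-1/2})$ and $\alpha_i=s_{\bar n}^2-s_i^2$. Since $s_{\bar n}-s_i\le s_{\bar n}h_i$, we have $\sum\alpha_i\le2s_{\bar n}^2H$. Also $\sum(z_i^2-\rho\sigma_i^2)=0$. So by (2.5),

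$$\sum s_i^2(z_i^2-\rho\sigma_i^2)=-\sum\alpha_i(z_i^2-\sigma_i^2)+(\rho-1)\sum\alpha_i\sigma_i^2=O(\ell s_{\bar n}^2H^{1/2}).$$

In view of (4.2), this says that, for every $\lambda>0$,

$$\sum s_i^2z_i^2=\big(1+O(\ell H^{1/2}/n)\big)\,\rho\sum s_i^2\sigma_i^2. \tag{4.6}$$

Using (2.6) and dropping $X$ from (2.1), we obtain

$$U\ge\hat\sigma^2\Phi\left(1-O\Big(\frac{\ell H^{1/2}+\ell^2}{n}+\frac1D\Big)\right).$$

On $[\Lambda,\lambda_1]$ the error term is $o(H/n)$. Indeed, $H/\ell^2\ge H(\lambda_1)/\ell^2\to\infty$. Also $D\approx n$ if $\lambda\ge\bar\lambda_{\bar n}$, while $H\approx n$ and $D\gtrsim n^{1/2}$ if $\Lambda\le\lambda\le\bar\lambda_{\bar n}$.

Assumption 4.2 and (4.5) now give

$$U(\lambda)\ge\hat\sigma^2\big(1+c_0\psi(\lambda_1)/2\big)>U(\lambda_2),\qquad \Lambda\le\lambda\le\lambda_1.$$

Since $\Lambda<\bar\lambda_{\bar n}<\lambda_1$, the events $\{\hat\lambda<\Lambda\}$ and $\{\hat\lambda<\bar\lambda_{\bar n}\}$ coincide on $\mathcal G$.

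*Step 3: the range $\lambda\ge\lambda_1$.* Here $H=o(n)$, so $U\ge V=\hat\sigma^2+b^2+o(1)$ by (2.7). Together with Steps 1 and 2, this gives

$$\min_{\lambda\ge\Lambda}U(\lambda)=(1+o(1))\bar\sigma^2. \tag{4.7}$$

If $\hat\lambda\ge\Lambda$, it also gives $b^2(\hat\lambda)=o(1)$, and we have $\Xi(\hat\lambda)\le\Xi(\lambda_1)$. Since $E\Xi(\lambda_1)\le c_+T(\lambda_1)=o(n)$, (2.2) and (2.4) show that

$$E\big[R_1(\hat\lambda);\ \mathcal G,\ \hat\lambda\ge\Lambda\big]\to0. \tag{4.8}$$

*Step 4: the range $\lambda\le\Lambda$.* Here $s_i=(1+o(1))\lambda/\bar\lambda_i$ and $\mu(\lambda)=(1+o(1))\mu(0)$. Also $b^2\lesssim\lambda^2/\bar\lambda_{\bar n}=o(s_{\bar n}^2)$. Thus (2.6) and (4.6) give $nQ=(1+o(1))\bar\sigma^2qD^2$. With $x=nX/\bar\sigma^2$, it follows that

$$U(\lambda)=(1+o(1))\,\bar\sigma^2w\,\frac{x+qD^2}{(d+D)^2}. \tag{4.9}$$

If $d=0$, this is $(1+o(1))\bar\sigma^2wq$, which exceeds (4.7). Then $\hat\lambda\ge\Lambda$ on $\mathcal G$, proving the assertion about $\pi_n$.

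Let $d\ge1$. By Cauchy–Schwarz, the fraction in (4.9) has minimum $(d^2/x+1/q)^{-1}$ over $D\ge0$, attained at $D=x/(dq)$. Put $x_n=d^2/(w-1/q)$, which is bounded. For $x=tx_n$,

$$\frac{d^2/x+1/q}{w}=1+\Big(\frac1t-1\Big)\Big(1-\frac1{wq}\Big),$$

and the last factor is bounded away from 0.

Fix $\delta\in(0,1)$. If $x\ge(1+\delta)x_n$, then (4.9) exceeds (4.7) throughout $[0,\Lambda]$, so $\hat\lambda>\Lambda$. If $x\le(1-\delta)x_n$, the minimizing value of $D$ is bounded. It is attained for some $\lambda<\Lambda$, because $D(0)=0$ and $D(\Lambda)\approx n^{1/2}$. At that point (4.9) is less than (4.7), so $\hat\lambda<\Lambda$.

*Step 5: conclusion.* For $d\ge1$ we have proved that

$$\Pr(x\le(1-\delta)x_n)-\Pr(\mathcal G^c)\le\pi_n\le\Pr(x\le(1+\delta)x_n)+\Pr(\mathcal G^c).$$

The event $x\le tx_n$ says that $\mathbf z_0$ lies in the centered ball of radius $(t\bar\sigma^2x_n/n)^{1/2}$, and this radius tends to 0. Its probability is therefore asymptotic to the volume of the ball times $(2\pi)^{-d/2}(\det C_0)^{-1/2}$. This product is $t^{d/2}$ times the right side of (4.3). That quantity is bounded below by a negative power of $n$, so $\Pr(\mathcal G^c)$ is negligible. Letting $\delta\to0$ proves (4.3).

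On $\mathcal G\cap\{\hat\lambda<\Lambda\}$, (2.5) with $\alpha_i=1/\bar\lambda_i$ gives $\Xi(\hat\lambda)=(1+o(1))\Xi(0)=(1+o(1))nv$. Hence $R_1(\hat\lambda)=(1+o(1))v$ there, by (2.2). Finally, $\|R_1(\hat\lambda)\|_2\lesssim1+\|\Xi(0)\|_2/n\lesssim n^r$, so the contribution of $\mathcal G^c$ to the risk tends to 0. With (4.8), this proves (4.4). □

**Corollary 4.1** *Under the assumptions of Theorem 4.1, GCV and RGCV satisfy $ER_1(\hat\lambda)\to0$ if and only if $d=0$ or $d>2r$. For $1\le d\le2r$, they satisfy $ER_1(\hat\lambda)\approx n^{r-d/2}$. R₁GCV satisfies $ER_1(\hat\lambda)\to0$ if and only if $d\ne1$, and $ER_1(\hat\lambda)\approx n^{(r-1)/2}$ when $d=1$.*

**Proof.** We have $v\approx n^r$. For $d\ge1$, (4.3) gives $\pi_n\approx n^{-d/2}$ for GCV and RGCV, and $\pi_n\approx n^{-(r+1)d/2}$ for R₁GCV. Apply (4.4). □

In this setting RGCV improves only the constant in the failure probability, while R₁GCV improves the exponent. Steps 1–3 and the bound on $\mathcal G^c$ also provide a remedy. Under the same assumptions, all three criteria converge in mean square, for every fixed $d$, if the minimization is restricted to $\lambda\ge\bar\lambda_{\bar n}$.

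## 5 Examples

**First derivative.** Let $W=L^2(0,1)$, $P=I$ and $Kf(x)=\int_0^xf(t)\,dt$. Take $x_i=(i-1)/(n-1)$ and white Gaussian noise of variance $\sigma^2$. Lemma 2.1 applies, and the observation at $x=0$ gives $d=1$. The eigenvalues of the matrix $[\min\{i,j\}]$ yield

$$\bar\lambda_i^{-1}=4n\bar n\sin^2\frac{(2i-1)\pi}{4\bar n+2},\qquad \bar n=n-1.$$

Hence $r=2$, $T_0\sim2n^3$, $q\to3/2$ and $v\sim2\sigma^2n^2$. For every $f_0\in L^2(0,1)$, Theorem 4.1 gives the following asymptotic values.

| | $\pi_n$ | $ER_1(\hat\lambda)$ |
|---|---|---|
| GCV | $\sqrt{6/(\pi n)}$ | $2\sigma^2\sqrt{6/\pi}\;n^{3/2}$ |
| RGCV | $\sqrt{6\gamma/(\pi(3-2\gamma)n)}$ | $2\sigma^2\sqrt{6\gamma/(\pi(3-2\gamma))}\;n^{3/2}$ |
| R₁GCV | $(\pi\kappa n^3)^{-1/2}$ | $2\sigma^2\sqrt{n/(\pi\kappa)}$ |

For GCV, the leading term of $\pi_n$ is about 0.14 at $n=100$. The observation at $x=0$ contains no information about $f_0$, and deleting it makes all three risks tend to 0. Taking it twice is enough to restore convergence for R₁GCV. GCV and RGCV need it to be taken at least five times.

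**Second derivative.** Let $K$ be the Green's operator for $g''=f$ with $g(0)=g(1)=0$. Use the penalty $\int(f')^2$ on $W=H^1(0,1)$ and the same grid. This is the semi-discrete form of the problem in [10, §5]. Lemma 2.1 applies, and the two endpoints give $d=2$. For any stationary Gaussian AR(1) errors, Theorems 3.1 and 3.2 show that the risks of GCV and RGCV diverge and that the risk of R₁GCV tends to 0.

Suppose that Assumption 4.1 holds with the value $r=6$ reported in [10]. For white noise, (4.3) then gives

$$\pi_n\sim\frac{2\gamma}{n(1-\gamma/q)}\quad\text{for GCV and RGCV},\qquad \pi_n\sim\frac{2}{\kappa T_0}\quad\text{for R}_1\text{GCV}.$$

The first two risks grow like $n^5$, and their ratio is asymptotically $\gamma(q-1)/(q-\gamma)$. For R₁GCV, the contribution $\pi_nv$ of extreme undersmoothing is only about $2\sigma^2/(\kappa n)$.

These conclusions agree qualitatively with the white noise means $10^7$, $10^6$ and 1.12 in [10, Table 1], where $\gamma=0.1$ for RGCV. We have not repeated those simulations, which use a fully discrete method and an unreported numerical search range. They show no extreme GCV outlier among 200 replicates at correlation $-0.8$, although the leading term in (4.3) would suggest about four. We therefore make no claim of quantitative agreement at that sample size.
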